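# The Variational Method of Moments with Arbitrary Conditioning Sets and Unknown Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett and Kallus showed that the kernel variational method of moments (VMM) is semiparametrically efficient for a finite-dimensional parameter, a single conditioning variable, and Lipschitz residuals. We remove all three restrictions. Each moment restriction may have its own conditioning variable, with no nesting among them. The residuals may be discontinuous, and the parameter may contain unknown functions of endogenous variables. No smoothness is required of the optimal instruments, which in general have no closed form. For finite-dimensional parameters the moment covariance may also be singular, and the regularization may vanish at any rate that keeps the leverage of the critic class $o(\sqrt n)$. This threshold is sharp. The profiled VMM criterion is asymptotically chi-squared, which gives confidence sets without variance estimation.

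## 1 Introduction

Structural models often consist of several equations, each with its own valid instruments. The parameter $\theta_0$ then solves

$$\mathbb E[\rho_j(X;\theta_0)\mid Z_j]=0,\qquad j=1,\dots,m,\tag{1}$$

where $X$ is the observation and $Z_1,\dots,Z_m$ are arbitrary functions of $X$.

**Example 1.** Two outcomes depend on an endogenous variable $W$ through the same unknown function $h$. With $\theta=(\beta,h)$, take $\rho_1=Y_1-h(W)$ and $\rho_2=Y_2-\beta V-h(W)$. The instrument $Z_1$ is valid for the first equation and $Z_2$ for the second.

**Example 2.** The quantile version of this system has $\rho_1=\mathbf 1\{Y_1\le h(W)\}-p$ and $\rho_2=\mathbf 1\{Y_2\le\beta V+h(W)\}-p$.

Efficient estimation of (1) is well understood when the conditioning sets are equal (Chamberlain, 1987; Ai and Chen, 2003; Chen and Pouzo, 2009) or nested (Ai and Chen, 2012). In those cases the optimal weighting is built from conditional covariance matrices. Without nesting it solves a system of integral equations (Hristache and Patilea, 2011). We know of no estimator that has been proved efficient for general non-nested models with overidentified unknown functions, such as Example 1.

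The kernel VMM of Bennett and Kallus (2023), henceforth BK, carries out the optimal weighting implicitly through a minimax problem. Their main theorem establishes efficiency for one conditioning variable and a finite-dimensional parameter. They leave open the extensions to infinite-dimensional components, less smooth residuals, and nested conditioning variables.

We prove these extensions without assuming nesting.

- Theorem 1 treats finite-dimensional parameters. It allows discontinuous residuals and singular covariances, and enlarges the admissible range of regularization. Proposition 1 shows that the new range is sharp.
- Theorems 2 and 3 treat unknown functions, for affine and nonlinear residuals respectively. One fit is efficient for every continuous linear functional with a finite variance bound.
- Theorem 4 provides chi-squared inference in all three settings.

Section 2 defines the estimator and the bound. Sections 3 and 4 contain the efficiency theory, Section 5 the inference theory, and Section 6 the examples. Section 7 reviews related work. Proofs are in the appendix.

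**Notation.** The data are $n$ iid copies of $X\sim P$, with empirical mean $\mathbb E_n$. We write $\rho(\theta)=\rho(X;\theta)\in\mathbb R^m$ and $\rho_0=\rho(\theta_0)$. The Euclidean norm is $|\cdot|$ and the $L_p(P)$ norm is $\|\cdot\|_p$. Other Hilbert and operator norms are written $\|\cdot\|$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, and "w.h.p." means with probability tending to one. Suprema are assumed measurable.

## 2 Variational Method of Moments

Let $\theta_0\in\Theta\subseteq\mathcal H$, where $\mathcal H$ is a separable Hilbert space with a second norm $|\cdot|_\infty\lesssim\|\cdot\|$. For $\mathcal H=\mathbb R^b$ both norms are Euclidean. In the examples, $|(\beta,h)|_\infty=|\beta|+\sup|h|$.

An *instrument* is an element $f=(f_1(Z_1),\dots,f_m(Z_m))$ of $\mathcal L=\bigoplus_jL_2(Z_j)$. The critic class is $\mathcal F=\bigoplus_j\mathcal F_j$, where $\mathcal F_j$ is a reproducing kernel Hilbert space of functions of $Z_j$. Given a prior estimate $\tilde\theta_n\in\Theta$, the criterion is

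$$J_n(\theta)=\sup_{f\in\mathcal F}\ \mathbb E_n[f^\top\rho(\theta)]-\tfrac14\mathbb E_n[(f^\top\rho(\tilde\theta_n))^2]-\tfrac{\alpha_n}4\|f\|^2 .$$

When all $Z_j$ coincide, this is the criterion of BK. The following assumption is in force throughout.

**Assumption 1 (Kernels).** Each $\mathcal F_j$ has a bounded measurable kernel, is separable, and is dense in $L_2(Z_j)$. Also $0<\alpha_n\to0$.

We measure the size of the regularized critic class by its *leverage*

$$\ell_n=1\vee\sup_{0\ne f\in\mathcal F}\frac{\|f\|_\infty^2}{\mathbb E[(f^\top\rho_0)^2]+\alpha_n\|f\|^2}.$$

Since the kernels are bounded, $\ell_n\lesssim1/\alpha_n$.

### 2.1 The Efficiency Bound

Let $\mu(\theta)=(\mathbb E[\rho_j(\theta)\mid Z_j])_j\in\mathcal L$. Let $T:\mathcal H\to\mathcal L$ be its derivative at $\theta_0$, a bounded operator with $\|\mu(\theta_0+tu)-tTu\|_2=o(t)$ for each $u$. For the target $\langle a,\theta_0\rangle$, define

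$$\sigma^2(a)=\inf\{\mathbb E[(f^\top\rho_0)^2]:f\in\mathcal L,\ T^*f=a\}.$$

This is the infimum of the asymptotic variances over all choices of instrument. When it is finite, let $\varphi_a$ be the element of smallest norm in the $L_2$ closure of the affine set $\{f^\top\rho_0:T^*f=a\}$. Our goal is the expansion

$$\sqrt n\langle a,\hat\theta_n-\theta_0\rangle=-\sqrt n\,\mathbb E_n\varphi_a+o_p(1)\rightsquigarrow N(0,\sigma^2(a)).\tag{2}$$

Call a path $(P_t,\theta_t)$ in model (1) *regular* if $\theta_t=\theta_0+tu+o(t)$ and $P_t$ is differentiable in quadratic mean, with a score $s$ satisfying the differentiated restrictions $\mathbb E[\rho_{0j}s\mid Z_j]=-(Tu)_j$.

**Lemma 1 (Efficiency Bound).** *Suppose that for each $u\in\mathcal H$ the following hold along $\theta_t=\theta_0+tu$, for small $t$.*

1. *The residuals $\rho(\theta_t)$ are uniformly bounded, $\rho(\theta_t)\to\rho_0$ in $L_2$, and $\|\mu(\theta_t)\|_\infty=O(t)$.*
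2. *There are uniformly bounded variables $\eta_{j,t}$ with $\mathbb E[\rho_j(\theta_t)\eta_{j,t}\mid Z_j]=1$ and $\mathbb E[\rho_k(\theta_t)\eta_{j,t}\mid Z_j,Z_k]=0$ for $k<j$.*

*If $\sigma^2(a)<\infty$, then it is the semiparametric efficiency bound, and any estimator satisfying (2) is regular and efficient.*

Condition 1 follows from the hypotheses of each theorem below. Condition 2 holds in two standard situations.

- The matrix $V_\theta=\mathbb E[\rho(\theta)\rho(\theta)^\top\mid Z_1,\dots,Z_m]$ is uniformly positive definite near $\theta_0$. Take $\eta=V_\theta^{-1}\rho(\theta)$.
- The model is sequential, meaning that $(Z_k,\rho_k)$ is a function of $Z_j$ for $k<j$, and the conditional variances are bounded below. Take $\eta_j=(\rho_j-\mu_j)/\operatorname{Var}(\rho_j\mid Z_j)$.

Our proofs of (2) do not use condition 2.

## 3 Kernel VMM for Finite-Dimensional Parameters

### 3.1 Efficiency

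We replace differentiability of $\rho$ by a condition of the type used by Chen, Linton and Van Keilegom (2003).

**Definition 1.** For $S\subseteq\Theta$, put

$$\omega_j(\theta,r)=\sup\{|\rho_j(\theta')-\rho_j(\theta)|:\theta'\in S,\ |\theta'-\theta|_\infty\le r\}.$$

We call $\rho$ *mean-Lipschitz on $S$* if it is uniformly bounded on $S$ and $\mathbb E[\omega_j(\theta,r)\mid Z_j]\lesssim r$, uniformly over $j$, $\theta\in S$ and $r>0$.

Indicator residuals such as those of Example 2 have this property when the outcomes have bounded conditional densities.

**Assumption 2 (Finite-Dimensional Model).** The set $\Theta\subset\mathbb R^b$ is compact, and $\theta_0$ is an interior point and the only zero of $\mu$. The residual is bounded and $L_1$-continuous in $\theta$, and each class $\{\rho_j(\theta):\theta\in\Theta\}$ is Glivenko–Cantelli. On a ball around $\theta_0$, $\rho$ is mean-Lipschitz and $\|\mu(\theta)-T(\theta-\theta_0)\|_1\lesssim|\theta-\theta_0|^2$. The operator $T$ is injective.

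**Theorem 1 (Efficiency).** *Let Assumption 2 hold, and suppose that*

$$\ell_n=o(\sqrt n),\qquad|\tilde\theta_n-\theta_0|=o_p(1/\ell_n).$$

*If $J_n(\hat\theta_n)\le\inf_\Theta J_n+o_p(1/n)$, then (2) holds for every $a\in\mathbb R^b$.*

For approximate minimizers, this contains Theorem 3 of BK. We read their bounded instrument space as compact, as their proofs do. Their bounded, $L_1$-Lipschitz derivative makes a separable version of $\rho$ locally Lipschitz and gives the quadratic remainder. Their assumptions on the prior estimate and on $\alpha_n$ give $|\tilde\theta_n-\theta_0|=O_p(n^{-p})$ and $\ell_n\lesssim1/\alpha_n=o(n^p)$, for some $p\le1/2$. Finally, their non-degeneracy assumption gives condition 2 of Lemma 1.

Theorem 1 needs neither smooth kernels nor Euclidean instruments, and the covariance may be singular. For example, it covers $\rho_1=\rho_2$ with two instruments that are valid separately but not jointly. Our proof is independent of that of BK, which uses that the Jacobian lies in the range of the covariance operator. In our reading, that step requires the optimal instrument to belong to $\mathcal F$.

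### 3.2 The Range of Regularization

BK require at least $\alpha_n\gg n^{-1/2}$. Theorem 1 can allow much smaller values. Suppose that $\mathbb E[(f^\top\rho_0)^2]\gtrsim\|f\|_2^2$, that each $Z_j$ has a density bounded below on a $d$-dimensional cube or torus, and that $\mathcal F_j$ embeds in the Sobolev space $H^s$ with $s>d/2$. The interpolation inequality $\|f\|_\infty\lesssim\|f\|_2^{1-d/(2s)}\|f\|_{H^s}^{d/(2s)}$ gives

$$\ell_n\lesssim\alpha_n^{-d/(2s)}.\tag{3}$$

Thus $\alpha_n\gg n^{-s/d}$ suffices. For the Gaussian kernel, every polynomial rate is admissible.

The leverage condition cannot be weakened. Let $Z$ be uniform on the circle, and let $\epsilon$ be an independent uniform sign. Set $W=1+\epsilon$, $Y=\theta_0W+\epsilon$ and $\rho=Y-\theta W$, with $\theta_0$ interior to a compact interval $\Theta$. Use the kernel $\sum_{k\in\mathbb Z}\lambda_ke^{2\pi ik(z-z')}$, where the $\lambda_k=\lambda_{-k}>0$ are summable.

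**Proposition 1 (Sharpness).** *In this model, with $\tilde\theta_n=\theta_0$, the minimizer of $J_n$ satisfies (2) for $a=1$ if and only if $\ell_n=o(\sqrt n)$.*

## 4 Kernel VMM with Unknown Functions

Now let $\Theta=\mathcal H$, and use the penalized criterion

$$Q_n(\theta)=J_n(\theta)+\|\theta\|^2/n.$$

We make two assumptions common to the affine and nonlinear cases.

**Assumption 3 (Non-Degenerate Moments).** The residual $\rho_0$ is bounded, and $\mathbb E[(f^\top\rho_0)^2]\gtrsim\|f\|_2^2$ for $f\in\mathcal L$.

**Assumption 4 (Critic Approximation).** With $e_n(q)=\inf_{f\in\mathcal F}\{\|q-f\|_2^2+\alpha_n\|f\|^2\}$, we have $\sup_{\|u\|\le1}e_n(Tu)=O(1/n)$.

Assumption 4 holds if $T$ maps $\mathcal H$ boundedly into $\mathcal F$ and $\alpha_n=O(1/n)$, a rate outside the range of BK. It resembles the closedness condition of Dikkala et al. (2020). It imposes no smoothness on conditional covariances or optimal instruments.

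Ill-posedness enters through the norm $\|u\|_{(n)}^2=\|Tu\|_2^2+\|u\|^2/n$ and the quantity

$$\tau_n=1\vee\sup_{u\ne0}|u|_\infty/\|u\|_{(n)}.$$

This is an analogue of the sieve measure of ill-posedness of Blundell, Chen and Kristensen (2007).

### 4.1 Affine Residuals

Suppose $\rho(x;\theta)=\rho(x;\theta_0)+D(x)(\theta-\theta_0)$, where $D(x)$ is linear and $|D(x)u|\lesssim|u|_\infty$ uniformly in $x$. Put $\kappa_n=1\vee\sup_{u\ne0}\|Du\|_2/\|u\|_{(n)}$.

**Theorem 2 (Efficiency, Affine Residuals).** *Let Assumptions 3 and 4 hold, and suppose that*

$$\ell_n\tau_n^2=o(n),\qquad\ell_n\kappa_n=o(\sqrt n).$$

*Suppose also that either*

1. *$|\tilde\theta_n-\theta_0|_\infty=o_p(\ell_n^{-1/2})$, or*
2. *$\tilde\theta_n$ is independent of the sample and $|\tilde\theta_n-\theta_0|_\infty=o_p(1)$.*

*If $Q_n(\hat\theta_n)\le\inf_{\mathcal H}Q_n+o_p(1/n)$, then (2) holds for every $a$ with $\sigma^2(a)<\infty$.*

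### 4.2 Nonlinear and Discontinuous Residuals

For nonlinear residuals we restrict the search to a neighborhood of the prior estimate. Let $N(\varepsilon,S)$ denote the covering number of $S$ under $|\cdot|_\infty$.

**Assumption 5 (Nonlinear Model).** The residual is mean-Lipschitz on every $|\cdot|_\infty$-bounded set. For small $|u|_\infty$, $\|\mu(\theta_0+u)-Tu\|_2\lesssim|u|_\infty^2$. For some $\gamma\in(0,1)$, $\log N(\varepsilon,\{\|u\|\le1\})\lesssim\varepsilon^{-\gamma}$.

**Theorem 3 (Efficiency, Nonlinear Residuals).** *Let Assumptions 3–5 hold. Let $r_n$ satisfy*

$$\tau_n\sqrt{\ell_n/n}=o(r_n),\qquad n\ell_nr_n^4\to0,\qquad\ell_n^{2+\gamma/2}r_n^{1-\gamma}\to0,$$

*and suppose $|\tilde\theta_n-\theta_0|_\infty=o_p(r_n)$. If $\hat\theta_n$ minimizes $Q_n$ over $\{|\theta-\tilde\theta_n|_\infty\le r_n\}$ up to $o_p(1/n)$, then (2) holds for every $a$ with $\sigma^2(a)<\infty$.*

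### 4.3 Constructing Prior Estimates

Let $J_n^0$ be the criterion $J_n$ with $\mathbb E_n|f|^2$ in place of $\mathbb E_n[(f^\top\rho(\tilde\theta_n))^2]$. In the next lemma, minimization up to $O_p(1/n)$ is enough.

**Lemma 2 (Prior Estimates).**

*(a) Under Assumption 2, a minimizer of $\sup_{\|f\|\le1}(\mathbb E_n[f^\top\rho(\theta)])^2$ is $\sqrt n$-consistent.*

*(b) Under the hypotheses of Theorem 2 other than that on the prior, a minimizer of $J_n^0(\theta)+\|\theta\|^2/n$ has $|\cdot|_\infty$-error $O_p(\tau_n\sqrt{\ell_n/n})$.*

*(c) Under the hypotheses of Theorem 3 other than that on the prior, let $S\ni\theta_0$ be bounded in $\mathcal H$. Suppose that $\|T(\theta-\theta_0)\|_2\lesssim\|\mu(\theta)\|_2$ and $e_n(\mu(\theta))\lesssim1/n$ on $S$. Then a minimizer of $J_n^0$ over $S$ has $|\cdot|_\infty$-error $O_p(\tau_n\sqrt{\ell_n/n})$.*

Parts (a) and (c) supply priors for Theorems 1 and 3. For Theorem 2, apply (b) to a held-out subsample whose size diverges and is $o(n)$. Removing this subsample does not affect (2).

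## 5 Inference

Let $Q_n$ and $\Theta_n$ be the criterion and the search set of Theorem 1, 2 or 3, with $Q_n=J_n$ in the first case. Define

$$L_n(c)=n\Big(\inf_{\theta\in\Theta_n:\langle a,\theta\rangle=c}Q_n(\theta)-\inf_{\theta\in\Theta_n}Q_n(\theta)\Big).$$

**Theorem 4 (Inference).** *Under the hypotheses of Theorem 1, 2 or 3, if $0<\sigma^2(a)<\infty$, then $L_n(\langle a,\theta_0\rangle)\rightsquigarrow\chi_1^2$.*

Inverting this test gives confidence sets. Unlike the variance estimators of BK, it does not use the Jacobian of $\rho$, so it applies to quantile models.

## 6 Examples

### 6.1 Instrumental-Variable Systems

In Example 1, let $W,Z_1,Z_2$ have densities bounded above and below on the $d$-dimensional torus. Let $V$ and $\rho_0$ be bounded, and let $\mathbb E[\rho_0\rho_0^\top\mid Z_1,Z_2]$ be uniformly positive definite. Take $\mathcal H=\mathbb R\times H^s$ with $s>d/2$.

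Suppose the problem has degree of ill-posedness $k\ge0$, in the sense that

$$\|T(\beta,h)\|_2\gtrsim|\beta|+\|h\|_{H^{-k}},\qquad T:\mathcal H\to H^{s+k}\oplus H^{s+k}\text{ is bounded}.\tag{4}$$

The first condition implies that $\beta$ has a finite bound. Choose $\mathcal F_j=H^{s+k}$ and $\alpha_n=1/n$. Then Assumptions 3 and 4 hold. By (3) and interpolation between $H^{-k}$ and $H^s$,

$$\ell_n\lesssim n^{\frac d{2(s+k)}},\qquad\kappa_n\lesssim n^{\frac k{2(s+k)}},\qquad\tau_n\lesssim n^{\frac{k+d/2}{2(s+k)}}.$$

Both rate conditions of Theorem 2 therefore hold when $s>d$, for every $k$. Kernel VMM is then efficient for $\beta$, and for every continuous linear functional of $h$ with a finite bound.

### 6.2 Instrumental-Variable Quantile Systems

In Example 2, keep the conditions above, including (4). Assume also that the conditional density of $Y_j$ given $(V,W,Z_1,Z_2)$ is uniformly bounded and uniformly Lipschitz. Then Assumption 5 holds with $\gamma=d/s$ when $s>d$. The rate conditions of Theorem 3 hold with $r_n=n^{-1/3}$ whenever $s\ge2k+5d$. Any prior with uniform error $o_p(n^{-1/3})$ then yields an efficient estimator.

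## 7 Related Work

### 7.1 Equal or Nested Conditioning Sets

Classical efficient methods include estimated optimal instruments (Newey, 1990) and growing sets of moments (Donald, Imbens and Newey, 2003). Regularized weighting of infinitely many moments goes back to Carrasco and Florens (2000). Kremer et al. (2022) develop an empirical likelihood counterpart of VMM. The estimator in Lemma 2(a) and its $\sqrt n$ rate for smooth residuals are due to Zhang et al. (2023). Li, Lu and Song (2026) also study it, and discuss an efficient update based on separate nonparametric regressions. The mechanism behind Proposition 1 is the familiar many-instrument bias; see Carrasco (2012).

With unknown functions, Ai and Chen (2003, 2012) and Chen and Pouzo (2009, 2015) establish efficiency of sieve minimum distance. Theorem 4 is the VMM analogue of the quasi-likelihood ratio results of Chen and Pouzo. Bennett et al. (2023) give debiased minimax inference under source conditions. Our treatment of the penalty bias adapts an idea from minimax linear estimation and kernel balancing (Kallus, 2020; Hirshberg and Wager, 2021), where the representer likewise need not be smooth.

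### 7.2 Non-Nested Conditioning Sets

The closest work is Hristache and Patilea (2011). They derive the bound for finite-dimensional parameters, propose backfitting to approximate the efficient score, and leave unknown functions to a conjecture. The bounded corrections in our proof of Lemma 1 adapt their construction. Chernozhukov et al. (2016) characterize optimal orthogonal instruments, and related descriptions of bounds and tangent spaces appear in Severini and Tripathi (2012) and Chen and Santos (2018). We do not regard the formula for $\sigma^2(a)$ as new.

Ai and Chen (2007) and Argañaraz (2025) obtain asymptotically normal estimators, which need not be efficient. Ackerberg et al. (2014) obtain efficiency when the unknown functions are exactly identified by first-stage restrictions. Bennett et al. (2021) use a VMM criterion with different conditioning variables, without an efficiency theory.

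## 8 Conclusion

Kernel VMM attains the optimal variance for arbitrary conditioning sets, with discontinuous residuals and with unknown functions. Some limits remain. Like BK, we assume bounded residuals. The rate conditions of Theorems 2 and 3 are only sufficient, and for a single conditioning variable they can require more smoothness than sieve results do. When condition 2 of Lemma 1 fails, we prove optimality among all choices of instrument, but no convolution theorem. Data-driven selection of $\alpha_n$ is not treated here.

## A Additional Definitions

We drop the index $n$ from $\alpha,\ell,\tau,\kappa$ and write $\delta=\theta-\theta_0$. Let $\iota:\mathcal F\to\mathcal L$ be the inclusion and $\Sigma=\iota^*\iota$. Let $\Phi(x):\mathbb R^m\to\mathcal F$ be the adjoint of evaluation at $x$, so that $\iota^*q=\mathbb E[\Phi q]$. With $h^{\otimes2}=h\otimes h$, set

$$C=\mathbb E(\Phi\rho_0)^{\otimes2},\qquad C_n=\mathbb E_n(\Phi\rho(\tilde\theta_n))^{\otimes2},\qquad A(x)=(C+\alpha)^{-1/2}\Phi(x).$$

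By the definition of $\ell$ and separability, $\|A\|^2\le\ell$ almost surely. Hence the Hilbert–Schmidt norm satisfies $\|A\|_{HS}^2\le m\ell$. For $w\in\mathcal F$, the function $A(\cdot)^*w$ is the critic $(C+\alpha)^{-1/2}w$.

Put $\zeta=A\rho_0$, $\xi=\mathbb E_n\zeta$ and $\Gamma=\mathbb E\zeta^{\otimes2}$. Then

$$\mathbb E\zeta=0,\qquad0\preceq\Gamma\preceq I,\qquad\|\zeta\|^2\lesssim\ell,\qquad\|\xi\|=O_p(\sqrt{\ell/n}).$$

The error in the weighting operator is $\Xi=\Xi_0+\Xi_1$, where

$$\Xi_0=\mathbb E_n\zeta^{\otimes2}-\Gamma,\qquad\Xi_1=\mathbb E_n[(A\rho(\tilde\theta_n))^{\otimes2}-\zeta^{\otimes2}].$$

Let $\Lambda=(I+\Xi)^{-1}$ and $g(\theta)=\mathbb E_n[A\rho(\theta)]$. Completing the square in $f$ gives

$$J_n(\theta)=\|(C_n+\alpha)^{-1/2}\mathbb E_n[\Phi\rho(\theta)]\|^2=\langle g(\theta),\Lambda g(\theta)\rangle.\tag{5}$$

Finally, define $Uq=\mathbb E[Aq]$, $G=UT$ and $\Delta(\theta)=(\mathbb E_n-\mathbb E)[A(\rho(\theta)-\rho_0)]$. Then

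$$g(\theta)=\xi+G\delta+R(\theta),\qquad R(\theta)=\Delta(\theta)+U(\mu(\theta)-T\delta).\tag{6}$$

## B Additional Technical Lemmas

**Lemma 3.** *Let $\rho$ be mean-Lipschitz on $S$, where $\theta_0\in S\subseteq\{|\delta|_\infty\le r\}$. Put $\mathcal I=\int_0^{\sqrt r}\sqrt{1+\log N(t^2,S)}\,dt$. Then*

$$\mathbb E\sup_Sn\|\Delta(\theta)\|^2\lesssim\ell\mathcal I^2,\qquad\mathbb E\sup_Sn|\langle\xi,\Delta(\theta)\rangle|\lesssim\ell r+\sqrt\ell\,\mathcal I.$$

*The first bound also holds with $(A,\ell)$ replaced by $(\Phi,1)$.*

*Proof.* We use the following inequality (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). For a class with envelope $F$, the $L_2$ norm of the supremum of $|\sqrt n(\mathbb E_n-\mathbb E)|$ is at most a universal constant times $\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon,L_2)}\,d\varepsilon$.

Fix $f\in\mathcal L$. Since $\omega_j$ is bounded and $f_j$ depends only on $Z_j$,

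$$\Big\|\sum_j|f_j|\,\omega_j(\theta,t^2)\Big\|_2\lesssim t\|f\|_2.$$

Thus a $t^2$-net of $S$ gives brackets of size $O(t\|f\|_2)$ for the class $\{f^\top(\rho(\theta)-\rho_0)\}$. This class has an envelope of norm $O(\sqrt r\|f\|_2)$. Therefore

$$\mathbb E\sup_Sn\big|(\mathbb E_n-\mathbb E)[f^\top(\rho(\theta)-\rho_0)]\big|^2\lesssim\|f\|_2^2\,\mathcal I^2.\tag{7}$$

Apply (7) to $f=A^*b_k$, where $(b_k)$ is an orthonormal basis of $\mathcal F$, and sum over $k$. Since $\sum_k\|A^*b_k\|_2^2\le m\ell$, the first bound follows. The argument for $\Phi$ is the same.

For the second bound, let $\chi_k(\theta)$ be the centered value of $A(\rho(\theta)-\rho_0)$ at $X_k$. Then

$$n\langle\xi,\Delta(\theta)\rangle=n^{-1}\sum_{i,k}\langle\zeta_i,\chi_k(\theta)\rangle.$$

The diagonal terms contribute $O(\ell r)$ to the expected supremum.

For the other terms we use decoupling by a random partition. If $B$ is a uniformly random subset of the indices, then $\sum_{i\ne k}=4\mathbb E_B\sum_{i\in B,k\notin B}$. Condition on $B$ and $(X_i)_{i\in B}$, and apply (7) to the remaining observations with $f=A^*\sum_{i\in B}\zeta_i$. We have $\mathbb E\|f\|_2^2\le n\mathbb E\operatorname{tr}(A^*\Gamma A)\le nm\ell$. The contribution is therefore at most a constant times $n^{-1}\sqrt n\sqrt{n\ell}\,\mathcal I=\sqrt\ell\,\mathcal I$. ∎

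**Lemma 4.** *Let $\rho_0$ be bounded and $\ell=o(\sqrt n)$.*

*(a) We have $\|\Xi_0\|=O_p(\ell/\sqrt n)$ and $\|\Xi_0\xi\|=O_p(\ell/n)$. For any bounded nonrandom sequence $w$, $\|\Xi_0w\|=O_p(\sqrt{\ell/n})$.*

*(b) Suppose $\rho$ is mean-Lipschitz near $\theta_0$, and $|\tilde\theta_n-\theta_0|_\infty\le r$ w.h.p., where $\ell r\to0$. Then $\|\Xi_1\|=O_p(\sqrt{\ell r})$ and $\|\Xi_1\xi\|=O_p(\sqrt{\ell r/n})$.*

*Proof.* (a) We have

$$\mathbb E\|\Xi_0\|_{HS}^2\le\frac{\mathbb E\|\zeta\|^4}n\lesssim\frac{\ell^2}n,\qquad\mathbb E\|\Xi_0w\|^2\le\frac{\mathbb E[\|\zeta\|^2\langle\zeta,w\rangle^2]}n\lesssim\frac\ell n.$$

In particular $\|\mathbb E_n\zeta^{\otimes2}\|=O_p(1)$. By Cauchy–Schwarz, for any scalars $y_1,\dots,y_n$,

$$\|\mathbb E_n[\zeta y]\|\le\|\mathbb E_n\zeta^{\otimes2}\|^{1/2}(\mathbb E_ny^2)^{1/2}.\tag{8}$$

Write $\Xi_0\xi=n^{-2}\sum_{i,k}(\zeta_i^{\otimes2}-\Gamma)\zeta_k$. The diagonal part is $n^{-1}(\mathbb E_n[\zeta\|\zeta\|^2]-\Gamma\xi)$, which is $O_p(\ell/n)$ by (8). Off-diagonal terms are orthogonal unless their unordered index pairs agree. Since $\Gamma\preceq I$, each has second moment at most $\mathbb E\|\zeta^{\otimes2}-\Gamma\|_{HS}^2\lesssim\ell^2$. Their total contribution is thus also $O_p(\ell/n)$.

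(b) Put $d=A(\rho(\tilde\theta_n)-\rho_0)$ and $\omega=\sum_j\omega_j(\theta_0,r)$. Then

$$\Xi_1=\mathbb E_n[d\otimes\zeta+\zeta\otimes d+d\otimes d].$$

W.h.p. $\mathbb E_n\|d\|^2\le\ell\,\mathbb E_n\omega^2=O_p(\ell r)$, so (8) gives the first claim.

Let $y_i=|A(X_i)^*\xi|$. Separating the $i$th summand of $\xi$ gives $\mathbb E[y_i^2\mid X_i]\lesssim\ell^2/n^2+\ell/n\lesssim\ell/n$. Moreover $|\langle\zeta_i,\xi\rangle|\lesssim y_i$ and $|\langle d_i,\xi\rangle|\le\omega_iy_i\lesssim y_i$. By (8),

$$\|\Xi_1\xi\|\lesssim\sqrt\ell\,\mathbb E_n[\omega y]+O_p(1)(\mathbb E_n[\omega^2y^2])^{1/2}=O_p\big(\ell r/\sqrt n+\sqrt{\ell r/n}\big).\qquad∎$$

**Lemma 5.** *Let Assumption 2 hold and $n^{-1/2}\le\varepsilon_n\to0$. If $\|\mathbb E_n[\Phi\rho(\check\theta)]\|=O_p(\varepsilon_n)$, then $|\check\theta-\theta_0|=O_p(\varepsilon_n)$.*

*Proof.* Bounded Glivenko–Cantelli classes are preserved under finite sums and products (van der Vaart and Wellner, 2000). Hence each coordinate of $(\mathbb E_n-\mathbb E)[\Phi\rho(\theta)]$ tends to zero uniformly in $\theta$. If $\Pi_k$ projects onto the first $k$ coordinates, the remaining ones have norm at most a constant times $(\mathbb E_n+\mathbb E)\|(I-\Pi_k)\Phi\|_{HS}$. The mean of this bound vanishes as $k\to\infty$. Thus the convergence holds in norm, uniformly in $\theta$.

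The limit $\iota^*\mu(\theta)$ is continuous. It vanishes only at $\theta_0$, because density of $\mathcal F$ makes $\iota^*$ injective. Compactness now gives consistency of $\check\theta$.

Near $\theta_0$ we have $\|\iota^*\mu(\theta)\|\gtrsim|\delta|$, since $\iota^*T$ is injective. On a fixed ball, the sampling error is uniformly $O_p(n^{-1/2})$ by Lemma 3. The rate follows. ∎

**Lemma 6.** *Let Assumptions 3 and 4 hold. Then*

$$\|Uq\|^2\asymp\|q\|_2^2-e_n(q),\qquad\|Gu\|^2+\|u\|^2/n\asymp\|u\|_{(n)}^2.\tag{9}$$

*Suppose $\sigma^2(a)<\infty$, and define*

$$v=(G^*G+I/n)^{-1}a,\qquad w=Gv,\qquad f_n=(C+\alpha)^{-1/2}w,\qquad\sigma_n^2=\langle a,v\rangle.$$

*Then $\sigma_n^2\to\sigma^2(a)$, $f_n^\top\rho_0\to\varphi_a$ in $L_2$, and $\|v\|=o(\sqrt n)$. Also $\|w\|$, $\|f_n\|_2$ and $\|v\|_{(n)}$ are bounded.*

*Proof.* The infimum defining $e_n(q)$ is attained at $f_q=(\Sigma+\alpha)^{-1}\iota^*q$. Thus $e_n$ is the quadratic form of the positive operator $E=I-\iota(\Sigma+\alpha)^{-1}\iota^*$, and $q-f_q=Eq$. Assumption 3 gives $C\asymp\Sigma$ as quadratic forms, which proves the first part of (9). Assumption 4 then gives the second.

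By Assumption 3, the infimum defining $\sigma^2(a)$ is attained at a unique $q\in\mathcal L$, and $\varphi_a=q^\top\rho_0$. The normal equations show that

$$\sigma_n^2=\min_{f\in\mathcal F}\big\{\|f^\top\rho_0\|_2^2+\alpha\|f\|^2+n\|a-T^*f\|^2\big\}=\|w\|^2+\|v\|^2/n.\tag{10}$$

The minimizer is $f_n$, and $a-T^*f_n=v/n$.

Evaluate the objective in (10) at $f_q$. Density of $\mathcal F$ and $\alpha\to0$ give $e_n(q)\to0$, so the sum of the first two terms tends to $\sigma^2(a)$. For $\|u\|\le1$, Cauchy–Schwarz gives

$$\langle a-T^*f_q,u\rangle^2=\langle Eq,Tu\rangle^2\le e_n(q)\,e_n(Tu)=o(1/n).$$

Hence $\limsup\sigma_n^2\le\sigma^2(a)$.

It follows that $f_n$ is bounded in $\mathcal L$ and $T^*f_n\to a$. Every weak limit point $f$ satisfies $T^*f=a$ and $\|f^\top\rho_0\|_2^2\le\sigma^2(a)$, so it equals $q$. Weak lower semicontinuity then gives $\|f_n^\top\rho_0\|_2^2\to\sigma^2(a)$. The convergence is therefore strong, and the other two terms of the minimized objective vanish. The boundedness claims follow from (9) and (10). ∎

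**Lemma 7.** *In the setting of Lemma 6, suppose $\|\Xi\|=o_p(1)$ and $\|\Xi w\|=o_p(\ell^{-1/2})$. Let $\check G:\mathcal H\to\mathcal F$ be a random bounded operator with*

$$\sup_{\|u\|_{(n)}\le1}\|(\check G-G)u\|=o_p(1),\qquad\|(\check G-G)v\|+\sup_{\|u\|_{(n)}\le1}|\langle(\check G-G)u,w\rangle|=o_p(\ell^{-1/2}).\tag{11}$$

*Define $\bar Q(\delta)=\|\Lambda^{1/2}(\xi+\check G\delta)\|^2+\|\theta_0+\delta\|^2/n$. Then:*

*(a) If $\bar Q(\delta)=O_p(\ell/n)$, then $\|\delta\|_{(n)}=O_p(\sqrt{\ell/n})$.*

*(b) If $\bar Q(\delta)\le\min\bar Q+o_p(1/n)$, then $\langle a,\delta\rangle=-\mathbb E_n\varphi_a+o_p(n^{-1/2})$.*

*(c) If $\sigma^2(a)>0$, then $n(\min_{\langle a,\delta\rangle=0}\bar Q-\min\bar Q)\rightsquigarrow\chi_1^2$.*

*Proof.* (a) The hypothesis and the bound on $\xi$ give $\|\check G\delta\|^2+\|\delta\|^2/n=O_p(\ell/n)$. Now apply (9) and (11).

(b) Let $\bar\delta$ minimize $\bar Q$, and put $y=\xi+\check G\bar\delta$. Since $\bar Q(\bar\delta)\le\bar Q(0)=O_p(\ell/n)$, both $\|y\|$ and $\|\bar\delta\|_{(n)}$ are $O_p(\sqrt{\ell/n})$. The first-order condition in direction $v$ is

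$$\langle y,\Lambda\check Gv\rangle+\langle\theta_0+\bar\delta,v\rangle/n=0.$$

The vector $\Lambda\check Gv-w=\Lambda\{(\check G-G)v-\Xi w\}$ has norm $o_p(\ell^{-1/2})$. By (11), also $\langle(\check G-G)\bar\delta,w\rangle=o_p(n^{-1/2})$. Therefore

$$\langle\xi,w\rangle+\langle\bar\delta,G^*w+v/n\rangle+\langle\theta_0,v\rangle/n=o_p(n^{-1/2}).$$

Here $G^*w+v/n=a$. By Lemma 6, the last term on the left is $o(n^{-1/2})$, and

$$\langle\xi,w\rangle=\mathbb E_n[f_n^\top\rho_0]=\mathbb E_n\varphi_a+o_p(n^{-1/2}).$$

This proves the claim for $\bar\delta$.

For general $\delta$, we have $\bar Q(\delta)-\bar Q(\bar\delta)=\langle\delta-\bar\delta,H(\delta-\bar\delta)\rangle$. As quadratic forms,

$$H=\check G^*\Lambda\check G+I/n=(1+o_p(1))(G^*G+I/n).$$

So the hypothesis gives $\|\delta-\bar\delta\|_{(n)}=o_p(n^{-1/2})$. The claim follows because $|\langle a,u\rangle|=|\langle q,Tu\rangle|\lesssim\|u\|_{(n)}$.

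(c) The difference of the minima is $\langle a,\bar\delta\rangle^2/\langle a,H^{-1}a\rangle$, and the denominator tends to $\sigma^2(a)$ in probability. ∎

## C Omitted Proofs

### Proof of Lemma 1

Define $B_ts=(\mathbb E[\rho_j(\theta_t)s\mid Z_j])_j$, and for $q\in\mathcal L$ put $S_tq=\sum_jq_j\eta_{j,t}$. By condition 2, $B_tS_t=I+N_t$ with $N_t$ strictly triangular, so $N_t^m=0$. Thus $B_t^-=S_t(I+N_t)^{-1}$ is a right inverse of $B_t$. It is bounded in both $L_2$ and $L_\infty$, uniformly in $t$.

Let $\mathcal T$ be the linear space of bounded mean-zero $s$ such that $B_0s=-Tu$ for some $u$. We first show that each such $s$ is the score of a regular path. Put

$$q_t=B_t(1+ts)=\mu(\theta_t)+tB_ts.$$

By condition 1, $\|q_t\|_\infty=O(t)$ and $\|q_t\|_2=o(t)$. The function $1+ts-B_t^-q_t$ is therefore positive for small $t$, and it is annihilated by $B_t$. After normalization, it is the density with respect to $P$ of a law satisfying (1) at $\theta_t$. This density is $1+O(t)$ uniformly and $1+ts+o(t)$ in $L_2$, so the path has score $s$.

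For any regular path and any $f$ with $T^*f=a$, we have $-\mathbb E[f^\top\rho_0s]=\langle f,Tu\rangle=\langle a,u\rangle$. Passing to the closure shows that $-\varphi_a$ is a gradient of the target.

It remains to place $\varphi_a$ in the closure of $\mathcal T$. By minimality, $\varphi_a$ is orthogonal to $f^\top\rho_0$ whenever $T^*f=0$. Hence $B_0\varphi_a\in(\ker T^*)^\perp$, and there are $u_k$ with $Tu_k\to B_0\varphi_a$. Each $Tu_k$ is bounded by condition 1. Choose bounded $s_k\to\varphi_a$ in $L_2$. After centering, the functions $s_k+B_0^-(Tu_k-B_0s_k)$ lie in $\mathcal T$ and converge to $\varphi_a$.

Thus $-\varphi_a$ is the canonical gradient. Its variance is the convolution bound, and an estimator with this influence function is regular and efficient (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). ∎

### Proof of Theorem 1

**Weights and a preliminary rate.** Choose a nonrandom $r=o(1/\ell)$ with $|\tilde\theta_n-\theta_0|\le r$ w.h.p. Lemma 4 and the identity $\Lambda\xi-\xi=-\Lambda\Xi\xi$ give

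$$\|\Lambda-I\|=o_p(1),\qquad\|\Lambda\xi-\xi\|=o_p(n^{-1/2}).\tag{12}$$

So $J_n(\hat\theta_n)\le J_n(\theta_0)+o_p(1/n)=O_p(\ell/n)$. Since $\|C_n+\alpha\|\lesssim1$, (5) and Lemma 5 show that $\hat\delta=\hat\theta_n-\theta_0$ is $O_p(\sqrt{\ell/n})$.

**Quadratic expansion.** For a Euclidean ball of radius $r$, the integral in Lemma 3 is $O(\sqrt r)$. Apply that lemma at the radii $2^k/\sqrt n$, within the ball $S$ of Assumption 2. This gives

$$\mathbb E\sup_S\frac{n\|\Delta(\theta)\|^2+n|\langle\xi,\Delta(\theta)\rangle|}{1+n|\delta|^2}\lesssim\sum_{k\ge0}4^{-k}\Big\{\frac{2^k\ell}{\sqrt n}+\Big(\frac{2^k\ell}{\sqrt n}\Big)^{1/2}\Big\}\to0.$$

Also $\|U(\mu(\theta)-T\delta)\|\lesssim\sqrt\ell\,|\delta|^2$. For any random $\delta=O_p(\sqrt{\ell/n})$, both $\ell|\delta|^2$ and $\sqrt\ell\,\|\xi\|$ are $o_p(1)$. Hence

$$n\|R(\theta)\|^2+n|\langle\xi,R(\theta)\rangle|=o_p(1)(1+n|\delta|^2).$$

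Moreover $\|G\delta\|\gtrsim\|\iota^*T\delta\|\gtrsim|\delta|$. Put $\bar\delta=-(G^*G)^{-1}G^*\xi$. Substituting into (5) and (6), and using (12), we obtain

$$n\{J_n(\theta)-J_n(\theta_0)\}=n\|G(\delta-\bar\delta)\|^2-n\|G\bar\delta\|^2+o_p(1)(1+n\|G\delta\|^2).\tag{13}$$

The vector $-G\bar\delta$ is the projection of $\xi$ onto a nonrandom $b$-dimensional space. Since $\Gamma\preceq I$, we have $n\mathbb E\|G\bar\delta\|^2\le b$. In particular $\theta_0+\bar\delta\in\Theta$ w.h.p. Comparing (13) at $\hat\delta$ and at $\bar\delta$ gives

$$n\|G(\hat\delta-\bar\delta)\|^2\le o_p(1)\big(1+n\|G(\hat\delta-\bar\delta)\|^2\big).$$

Thus $\hat\delta=\bar\delta+o_p(n^{-1/2})$.

**The influence function.** We have $a^\top\bar\delta=-\mathbb E_n[f_n^\top\rho_0]$, where $f_n=(C+\alpha)^{-1/2}G(G^*G)^{-1}a$. This critic attains the minimum in

$$\sigma_n^2:=a^\top(G^*G)^{-1}a=\min\{\|f^\top\rho_0\|_2^2+\alpha\|f\|^2:f\in\mathcal F,\ T^*f=a\}.$$

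Since $T$ is injective and $\mathcal F$ is dense, $T^*$ maps $\mathcal F$ onto $\mathbb R^b$. Correcting approximations with a linear right inverse shows that $\{f\in\mathcal F:T^*f=a\}$ is dense in $\{f\in\mathcal L:T^*f=a\}$. As $\alpha\to0$, it follows that $\sigma_n^2\to\sigma^2(a)$. By Pythagoras,

$$\|f_n^\top\rho_0-\varphi_a\|_2^2\le\sigma_n^2-\sigma^2(a)\to0.$$

Both variables have mean zero, so (2) follows. ∎

### Proof of Proposition 1

Sufficiency is Theorem 1. Here $\sigma^2(1)=1$, so (2) implies $P(\hat\theta_n>\theta_0)\to1/2$. We show that this fails along any subsequence with $\ell\ge c\sqrt n$, where $c>0$.

Let $K$ be the Gram matrix and $\Pi=K(K+n\alpha)^{-1}$. In vector notation, $J_n(\theta)=n^{-1}(Y-\theta W)^\top\Pi(Y-\theta W)$. Hence $\hat\theta_n>\theta_0$ whenever

$$W^\top\Pi\epsilon=\mathbf 1^\top\Pi\epsilon+\epsilon^\top\Pi\epsilon>0.$$

The constant function belongs to $\mathcal F$, so

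$$|(I-\Pi)\mathbf 1|^2\le\mathbf 1^\top(I-\Pi)\mathbf 1=\min_f\Big\{\sum_i(1-f(Z_i))^2+n\alpha\|f\|^2\Big\}=O(n\alpha).$$

Thus $\mathbf 1^\top\Pi\epsilon=\sum_i\epsilon_i+o_p(\sqrt n)$.

By translation invariance, $\|\zeta\|^2=\sum_k\lambda_k/(\lambda_k+\alpha)=\ell$ for large $n$. Therefore

$$\operatorname{tr}\Pi=\operatorname{tr}(\Lambda\mathbb E_n\zeta^{\otimes2})\ge\ell/(1+\|\Xi\|).$$

The event $\{\|\Xi\|\le2\ell/\sqrt n\}$ depends only on the $Z_i$. It has probability at least $3/4$, because $\mathbb E\|\Xi\|^2\le\ell^2/n$. On this event, $\operatorname{tr}\Pi\ge c'\sqrt n$ with $c'=c/(1+2c)$.

Given the $Z_i$, the variable $\epsilon^\top\Pi\epsilon$ is nonnegative, has mean $\operatorname{tr}\Pi$, and has variance at most $2\operatorname{tr}\Pi$. On the event above, it exceeds $c'\sqrt n/2$ with conditional probability tending to one. Since $\sum_i\epsilon_i$ is independent of the $Z_i$,

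$$\liminf P(\hat\theta_n>\theta_0)\ge\tfrac34P\{N(0,1)>-c'/2\}+\tfrac18>\tfrac12.\qquad∎$$

### Proof of Theorem 2

With $\check G=\mathbb E_n[AD]$, we have $\mathbb E\check G=G$ and $Q_n(\theta_0+\delta)=\bar Q(\delta)$. It suffices to verify the hypotheses of Lemma 7.

Put $M=(T^*T+I/n)^{-1/2}$. Then $\|Mz\|_{(n)}=\|z\|$ and $\|D(x)M\|\lesssim\tau$. By independence and Lemma 6,

$$\begin{aligned}
\mathbb E\|(\check G-G)M\|_{HS}^2&\lesssim\ell\tau^2/n=o(1),\\
\mathbb E\|(\check G-G)v\|^2&\lesssim\ell\|Dv\|_2^2/n\lesssim\ell\kappa^2/n=o(1/\ell),\\
\mathbb E\|M(\check G-G)^*w\|^2&\le\mathbb E\|MD^*f_n\|^2/n\lesssim\tau^2/n=o(1/\ell).
\end{aligned}$$

This proves (11). It remains to control $\Xi$.

In case 1, note that $\mathbb E[AA^*]=UU^*$ is bounded by (9), and that $\|(\mathbb E_n-\mathbb E)[AA^*]\|_{HS}=O_p(\ell/\sqrt n)$. Hence w.h.p.

$$\|\Xi_1\|\lesssim|\tilde\theta_n-\theta_0|_\infty\,\|\mathbb E_n[AA^*]\|=o_p(\ell^{-1/2}).$$

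Lemma 4(a) handles $\Xi_0$, because $\ell=o(\sqrt n)$.

In case 2, by conditioning it suffices to treat an arbitrary nonrandom sequence with $|\tilde\theta_n-\theta_0|_\infty\to0$. Redefine $C$ using $\rho(\tilde\theta_n)$ in place of $\rho_0$, and redefine $A,U,G,v,w,f_n$ accordingly. Keep $\xi=\mathbb E_n[A\rho_0]$. Then (5) holds with

$$\Xi=(\mathbb E_n-\mathbb E)(A\rho(\tilde\theta_n))^{\otimes2}.$$

By Assumption 3, the new quadratic form $\langle f,Cf\rangle$ is $1+o(1)$ times the old one, uniformly in $f$. Thus $\|A\|^2\lesssim\ell$, and the first term of the objective in (10) changes only by this factor. Lemma 6 and the three bounds above remain valid. The two variance calculations at the start of the proof of Lemma 4 give $\|\Xi\|=O_p(\ell/\sqrt n)$ and $\|\Xi w\|=O_p(\sqrt{\ell/n})$. The proof of Lemma 7 now applies unchanged. ∎

### Proof of Theorem 3

The rate conditions imply $\ell^2r_n\to0$ and $\ell=o(\sqrt n)$. By Lemma 4, Lemma 7 applies with $\check G=G$.

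For fixed $M$, let $S=\{\|\delta\|\le M\sqrt\ell,\ |\delta|_\infty\le2r_n\}$. Assumption 5 gives $\mathcal I\lesssim\ell^{\gamma/4}r_n^{(1-\gamma)/2}$. By Lemma 3 and the boundedness of $U$,

$$\sup_S\|R(\theta)\|=O_p\big(\sqrt{\ell/n}\,\ell^{\gamma/4}r_n^{(1-\gamma)/2}+r_n^2\big)=o_p((n\ell)^{-1/2}).$$

Consider a random $\theta$ with $|\delta|_\infty\le2r_n$ w.h.p., for which either $Q_n(\theta)$ or $\bar Q(\delta)$ is $O_p(\ell/n)$. Then $\|\delta\|=O_p(\sqrt\ell)$, so $\|R(\theta)\|=o_p((n\ell)^{-1/2})$. Both $g(\theta)$ and $\xi+G\delta$ are therefore $O_p(\sqrt{\ell/n})$, and

$$Q_n(\theta)-\bar Q(\delta)=o_p(1/n).\tag{14}$$

The point $\theta_0$ is feasible w.h.p., so $Q_n(\hat\theta_n)=O_p(\ell/n)$ and (14) holds at $\hat\theta_n$. By Lemma 7(a), the minimizer $\bar\delta$ of $\bar Q$ satisfies $|\bar\delta|_\infty=O_p(\tau\sqrt{\ell/n})=o_p(r_n)$. Thus $\theta_0+\bar\delta$ is also feasible w.h.p., and (14) holds there. It follows that $\bar Q(\hat\theta_n-\theta_0)\le\min\bar Q+o_p(1/n)$. Lemma 7(b) completes the proof. ∎

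### Proof of Lemma 2

(a) The criterion equals $\|\mathbb E_n[\Phi\rho(\theta)]\|^2$ and is $O_p(1/n)$ at $\theta_0$. Apply Lemma 5.

For (b) and (c), write $J_n^0(\theta)=\langle g(\theta),\Omega^{-1}g(\theta)\rangle$, where $\Omega=\mathbb E_n[AA^*]+\alpha(C+\alpha)^{-1}$. We have

$$\mathbb E\Omega=(C+\alpha)^{-1/2}(\Sigma+\alpha)(C+\alpha)^{-1/2}\asymp I,\qquad\|\Omega-\mathbb E\Omega\|=O_p(\ell/\sqrt n)=o_p(1).$$

Hence w.h.p. $J_n^0(\theta)\asymp\|g(\theta)\|^2$ for all $\theta$.

(b) Comparison with $\theta_0$ gives $\|\xi+\check G\delta\|^2+\|\theta\|^2/n=O_p(\ell/n)$ at the minimizer. By (9) and the first part of (11), $\|\delta\|_{(n)}=O_p(\sqrt{\ell/n})$. Now use the definition of $\tau$.

(c) The entropy integral of $S$ is finite, so $\sup_S\|\Delta\|=O_p(\sqrt{\ell/n})$ by Lemma 3. Comparison with $\theta_0$ then gives $\|U\mu(\theta)\|^2=O_p(\ell/n)$ at the minimizer. By (9),

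$$\|T\delta\|_2^2\lesssim\|\mu(\theta)\|_2^2\lesssim\|U\mu(\theta)\|^2+e_n(\mu(\theta))=O_p(\ell/n).$$

Since $S$ is bounded, again $\|\delta\|_{(n)}=O_p(\sqrt{\ell/n})$. ∎

### Proof of Theorem 4

The point $\theta_0$ satisfies the constraint and is feasible w.h.p. A constrained approximate minimizer therefore has criterion value at most $Q_n(\theta_0)+o_p(1/n)$.

In the setting of Theorem 1, Lemma 5 shows that (13) applies to this minimizer, and (13) then gives $n\|G\delta\|^2=O_p(1)$. The constrained minimizer of $\|G(\delta-\bar\delta)\|$ satisfies $\|G\delta\|\le\|G\bar\delta\|$, so it is feasible w.h.p. Comparing the two points yields

$$L_n(a^\top\theta_0)=n\min_{a^\top\delta=0}\|G(\delta-\bar\delta)\|^2+o_p(1)=\frac{n(a^\top\bar\delta)^2}{\sigma_n^2}+o_p(1)\rightsquigarrow\chi_1^2.$$

In the setting of Theorem 2, the claim is Lemma 7(c).

In the setting of Theorem 3, the constrained minimizer of $\bar Q$ has value at most $\bar Q(0)$, so it is feasible w.h.p. by Lemma 7(a). Thus (14) holds at the constrained and unconstrained approximate minimizers of both $Q_n$ and $\bar Q$. The corresponding infima differ by $o_p(1/n)$, and Lemma 7(c) again gives the claim. ∎
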